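# Certifying Predicted Gains in the Allocation of Scarce Societal Resources: The Exact Reach of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-price queuing policy of Tang, Koçyiğit, Rice and Vayanos (2023) allocates $m$ types of scarce resources using estimated outcome models. Its guarantee assumes uniformly consistent estimates, whereas the models in its application are validated by calibration. We determine how much of a predicted gain calibration can guarantee. Call a model calibrated of order $k$ if, within each protected group, its predictions for no treatment and for any $k$ resources are jointly calibrated. With exact calibration and a known distribution of predictions, the largest share of the predicted optimal gain that can be guaranteed is the value of an explicit linear program, for every vector of positive capacities. For $k<m$ this share lies between $1-e^{-k^2/(4m)}$ and $1-e^{-7k^2/m}$. Thus an order proportional to $\sqrt m$ is necessary and sufficient for a constant share. A lottery over price-adjusted ranks attains the share when predictions have no ties, and a mixture of rank lotteries attains it in general. In our matching examples, where resources may be harmful, even a policy that knows the true outcomes does no better. An $O(k^2/m)$ bound persists for nonnegative effects. For equal capacities and bounded prediction errors, we also find the exact worst-case bias of the dual-price policy. If $m>2k^2$, it can deliver almost none of its predicted gain although no resource harms anyone.

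## 1. Introduction

We consider an agency that assigns housing, or another scarce resource, on the basis of predicted outcomes. Tang et al. (2023) propose to waitlist each arrival for the treatment with the highest predicted outcome net of a dual price. They prove that this policy is asymptotically optimal when the predictions converge uniformly to the true conditional means.

An agency with more than a hundred covariates has little hope of verifying uniform accuracy. In their Los Angeles study, Tang et al. instead select outcome models by calibration curves, one treatment at a time, and compare the curves across racial groups. Models validated in this way both drive the policy and generate the counterfactuals used to evaluate it.

This leaves a gap between the hypothesis of the theorem and the property that is checked. Joint calibration of all predictions would make the predicted gain of the policy equal to its true gain. However, the number of cells in such a check is exponential in the number $m$ of resource types. If only $k$ resources are checked together, the agency could restrict itself to the best $k$ of them and secure a share $k/m$ of the predicted gain. We ask how much can be secured by any method, and how much the dual-price policy secures.

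### 1.1. Contributions of the Paper

All results are at the population level.

- **An exact limit.** Calibration of order $k$ guarantees a share $R_k(m)$ of the predicted optimal gain, and no more (Theorems 1, 2 and 4). For $k<m$, $R_k(m)=1-\exp(-\Theta(k^2/m))$, which improves quadratically in $k$ on the share $k/m$. The exact impossibility result allows harmful resources. Proposition 2 gives an $O(k^2/m)$ bound without them.
- **The bias of dual prices.** Suppose predicted effects are accurate to within $\rho$. Then the dual-price policy overstates its gain by at most $\rho A_k(m)$ per recipient, for a second explicit constant $A_k(m)$. The bound is sharp for equal capacities (Theorem 3). If $m>2k^2$, then $A_k(m)=1$, so calibration does not reduce the worst-case bias at all.
- **Fairness.** The group allocation rates and predicted group gains of any policy can be realized exactly after scaling by $R_k(m)$ (Theorem 4). This preserves parity in allocation. It also closes a share $R_k(m)$ of an outcome gap that the model predicts can be closed, and no larger share can be guaranteed (Proposition 3).

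### 1.2. Related Works

**Data-Driven Allocation and Model-Based Evaluation.** Optimizing against estimates inflates estimated performance (Smith and Winkler 2006). Bastani et al. (2026) show that model-based evaluation can report spurious gains even when the models appear well calibrated. Haghi et al. (2026) revisit the policy of Tang et al. and train the outcome models through the dual prices. That separate calibration curves are insufficient is therefore not new. Our contribution is the exact guarantee at every order and a policy that attains it.

**Calibration and Decision Making.** Decision calibration (Zhao et al. 2021) requires unbiasedness on the regions where each action is chosen. Hu et al. (2023) give multicalibration conditions for constrained optimization. Gopalan et al. (2022) introduce a hierarchy of polynomial calibration tests, and Gopalan et al. (2024) study the cost of multiclass calibration.

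The closest work is Kiyani et al. (2025). They characterize minimax decisions under partial calibration by duality and show that the plug-in rule becomes optimal under decision calibration. We compute the worst-case value along a hierarchy that does not imply decision calibration, with capacity and fairness constraints. We know of no earlier determination of this value for $1<k<m$.

**Polynomial Approximation and Ordinal Problems.** The constant $A_k(m)$ is the value of a Littlewood-type extremal problem of Borwein et al. (1999). The scale $\sqrt m$ is also familiar from approximate inclusion–exclusion (Linial and Nisan 1990) and quantum minimum finding (Dürr and Høyer 1996). The estimates in Proposition 1 use classical methods, including witnesses supported on squares (Borwein et al. 1999, Špalek 2008). Proposition 2 follows the moment-matching idea of Linial and Nisan.

Our exact lower bounds use random sequences whose subsequences are nearly indistinguishable, an idea from Gravin et al. (2023). The additional step is to turn this approximate property into exact calibration. The separation argument for Theorem 4 is in the spirit of Carr and Vempala (2002).

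### 1.3. Organization and Notation

Section 2 sets up the problem, Section 3 presents the policy, and Section 4 gives the lower bounds. Section 5 treats fairness and Section 6 discusses limitations. Proofs are in the online appendix.

*Notation.* We write $[m]=\{1,\dots,m\}$ with $m\ge2$, and $e(j)=\mathbb 1[j=1]$. Let $\mathcal P_k$ be the polynomials of degree less than $k$, viewed as functions on $[m]$. Let $\mathcal P_k^\perp$ be the functions $h$ on $[m]$ with $\sum_jh(j)p(j)=0$ for all $p\in\mathcal P_k$. For a vector $z$, we write $z^S=(z^s)_{s\in S}$. Distances between finitely supported measures are $\ell_1$ distances.

## 2. Problem Statement, Problem Formulation, and Assumptions

### 2.1. Problem Statement and Problem Formulation

An individual has covariates $X$, which include a protected attribute $G$ in a finite set $\mathcal G$. Treatment $0$ is no treatment, and each resource $t\in[m]$ has capacity $b^t\in(0,1]$ per arrival. An *instance* consists of the law of $X$, the true mean outcomes $m^t(x)=\mathbb E[Y^t\mid X=x]\in[0,1]$, and a fixed model $\hat m^t(x)\in[0,1]$. The true and predicted effects are
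$$\tau^t=m^t-m^0,\qquad \hat\tau^t=\hat m^t-\hat m^0 .$$
We usually omit the argument $X$.

A policy $\pi$ assigns resource $t$ with probability $\pi^t(x)$, where $\sum_{t\in[m]}\pi^t\le1$. It is *feasible* if $\mathbb E\pi^t\le b^t$ for all $t$. Its true and predicted gains over no treatment are
$$V(\pi)=\mathbb E\sum_t\pi^t\tau^t,\qquad \hat V(\pi)=\mathbb E\sum_t\pi^t\hat\tau^t .$$
Let $\hat z^\star$ be the largest predicted gain of a feasible policy. For every $\mu\ge0$, weak duality gives
$$\hat z^\star\le\mathbb E\max\Big\{0,\max_t(\hat\tau^t-\mu^t)\Big\}+\mu\cdot b.\tag{1}$$
The *price policy* $\pi_\mu$ chooses the first resource maximizing $\hat\tau^t-\mu^t$ if the maximum is positive, and no treatment otherwise. The *dual-price policy* uses a $\mu$ that minimizes the right side of (1).

A validation check *guarantees a share $c$* if the following is always possible. Given $b$ and the joint law of $G$ and the predictions, one can choose a feasible policy with $V\ge c\hat z^\star$ in every instance that has this law and passes the check.

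### 2.2. Assumptions

**Definition 1 (Calibration of order $k$).** Let $1\le k\le m$. The model is *calibrated of order $k$* if, for all $S\subseteq[m]$ with $|S|\le k$ and all $t\in S\cup\{0\}$,
$$\mathbb E\big[m^t\mid G,\hat m^0,\hat m^S\big]=\hat m^t .$$

Subtracting the condition for treatment $0$ gives
$$\mathbb E\big[(\hat\tau^t-\tau^t)f(G,\hat\tau^S)\big]=0\qquad\text{for } t\in S,\ |S|\le k,\ f\text{ bounded}.\tag{2}$$
If $m^0=\hat m^0$ depends only on $G$, then (2) is equivalent to Definition 1. Calibration of order $k$ makes every residual orthogonal to all polynomials of degree less than $k$ in the predictions. Our negative results therefore apply to those polynomial tests as well.

Order $1$ is already stronger than drawing a separate curve for each treatment, because it pairs each resource with no treatment. Without this pairing, no positive share is guaranteed.

**Example 1 (Placebos pass separate calibration checks).** Let $\xi_0,\dots,\xi_m$ be independent and uniform on $[-\frac1{2m+2},\frac1{2m+2}]$, and independent of $G$. Set $\hat m^t=\frac12+\xi_t$ and $m^t=\frac12+\sum_s\xi_s$. Then $\mathbb E[m^t\mid G,\hat m^t]=\hat m^t$ for every $t$, and $\hat z^\star>0$. All true effects are zero.

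Where stated, we use the following analogue of Assumption 2(ii) of Tang et al.

**Assumption 1 (No ties).** For distinct $s,t\in\{0,\dots,m\}$, the law of $\hat m^t(X)-\hat m^s(X)$ has no atoms.

### 2.3. Two Extremal Constants

Our results are expressed through two finite linear programs:
$$R_k(m)=\max\Big\{q(1):\ q\in\mathcal P_k,\ q\ge0\text{ on }[m],\ \sum_{j=1}^mq(j)=1\Big\},\tag{3}$$
$$A_k(m)=\min_{p\in\mathcal P_k}\sum_{j=1}^m|e(j)-p(j)|.\tag{4}$$
We abbreviate them as $R$ and $A$, and let $q^\star$ solve (3). For $k=m$ we have $R=1$ and $A=0$.

**Proposition 1.** *Let $1\le k<m$.*

1. *$\max\{k/m,\ 1-e^{-k^2/(4m)}\}\le R\le1-e^{-7k^2/m}$.*
2. *$2^{-k^2/(m-1)}\le A\le\min\{1,\ 2e^{-k^2/(4m)}\}$, and $A=1$ if $m>2k^2$.*
3. *For fixed $k$, $mR_k(m)\to\lfloor(k+1)^2/4\rfloor$ as $m\to\infty$.*

**Example 2 (Small cases).** The Los Angeles study has $m=3$. For $k=1,2,3$, the values are $R=\frac13,\frac23,1$ and $A=1,\frac12,0$. For $m=6$ and $k=3$, the polynomial $q(j)=(j-4)(j-5)/22$ is feasible in (3). It gives $R\ge6/11>k/m$.

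## 3. Rank-Lottery Queuing Policy: Solution Approach and Online Implementation

Fix prices $\mu$ and give resource $t$ the score $s^t=\hat\tau^t-\mu^t$. Say that $u$ *beats* $t$ if $s^u>s^t$, or if $s^u=s^t$ and $u<t$. The rank of $t$ is
$$r_t=1+\sum_{u\ne t}\mathbb 1[u\text{ beats }t].$$
The price policy is $\pi_\mu^t=e(r_t)\mathbb 1[s^t>0]$, and it reads all $m$ predictions at once. In contrast, a polynomial of degree less than $k$ in $r_t$ expands into terms that each read at most $k$ predictions. By (2), none of these terms is correlated with the prediction error. We therefore use the *rank lottery*
$$\pi^t=q^\star(r_t)\,\mathbb 1[s^t>0].\tag{5}$$

**Definition 2 (Rank-lottery queuing policy).** Keep one first-come first-served list per resource.

1. For each arrival, draw a rank $j$ with probability $q^\star(j)$. If the resource of rank $j$ has a positive score, add the individual to its list. Otherwise assign no treatment.
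2. Match each available unit to the head of its list, and hold it if the list is empty.

The assignment probabilities depend only on covariates, so this policy lies in the class considered by Tang et al. Like them, we evaluate it through the long-run problem of Section 2.1.

**Theorem 1.** *Under Assumption 1, there are prices $\mu\in[0,1]^m$, depending only on $k$, $b$ and the law of $\hat\tau(X)$, for which the rank lottery (5) is feasible and*
$$\hat V(\pi)\ge R\,\hat z^\star+(1-R)\,\mu\cdot b.$$
*If the model is calibrated of order $k$, then $V(\pi)=\hat V(\pi)$.*

No bound on the size of the prediction errors is needed. The prices clear the market for the lottery, and they generally differ from the minimizers of (1).

## 4. Lower Bounds

### 4.1. All Policies

The share in Theorem 1 cannot be improved, because the rest of the predicted gain may not exist.

**Theorem 2.** *Let $1\le k<m$, let $b$ be any vector of positive capacities, and let $\varepsilon>0$. There is an instance that satisfies Assumption 1, is calibrated of order $k$, and has $\hat z^\star>0$, in which every policy, feasible or not, satisfies*
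$$V(\pi)\le(R+\varepsilon)\hat z^\star .$$

The proof takes a dual solution $h\in\mathcal P_k^\perp$ of (3) and makes the error for the resource of rank $j$ approximately proportional to $h(j)$. The difficulty is that a calibration check sees the numerical values of $k$ predictions, and these may reveal their ranks. Lemma EC.6 constructs values for which the error pattern is exactly invisible to every such check.

This instance uses many scales, has a small absolute gain, and may have negative effects. A bound of order $k^2/m$ needs none of these features.

**Proposition 2.** *Let $m>k^2$ and let every capacity equal $B/m$, where $0<B\le1$. There is an instance, calibrated of order $k$, with predicted effects in $\{0,\frac14\}$ and true effects in $\{0,\frac12\}$, in which $\hat z^\star=B/4$ and every policy has $V\le(10k^2/m)\hat z^\star$.*

### 4.2. The Dual-Price Policy

If all predicted effects are within $\rho$ of the truth, any policy has bias at most $\rho$ per recipient. The next theorem identifies the factor by which calibration improves this bound for price policies.

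**Theorem 3.**

1. *Suppose the model is calibrated of order $k$ and $|\hat\tau^t-\tau^t|\le\rho$ for all $t$. Then, for every price vector $\mu$,*
$$|\hat V(\pi_\mu)-V(\pi_\mu)|\le\rho A\sum_t\mathbb E\pi_\mu^t .$$
2. *Let $k<m$, let every capacity equal $B/m$ with $0<B\le1$, and let $a,\rho,\varepsilon\in(0,\frac18]$. There is an instance satisfying Assumption 1 and the hypotheses of part 1 in which every dual-price policy uses all capacity and has*
$$aB\le\hat V\le(a+\varepsilon)B,\qquad \hat V-V\ge(A-\varepsilon)\rho B .$$
*If $a\ge\rho$, all true effects are nonnegative.*

For any $k<m$, taking $a=\rho A/2$ and $\varepsilon$ small gives a dual-price policy that predicts a gain and causes a loss.

If $m>2k^2$, take $a=\rho$ instead. No resource is then harmful, yet the true gain is an arbitrarily small fraction of the predicted gain. In the same instance, giving each recipient a uniformly random resource gains at least $aB$.

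## 5. Fairness Extensions

Tang et al. handle fairness through group-specific prices and weights. Accordingly, we now let the score $s^t$ in (5) be any function of $(G,\hat\tau^t)$. We also allow vector-valued scores, compared lexicographically, so that ties can be resolved by secondary criteria.

**Theorem 4.** *For every policy $\pi_\circ$, there is a convex combination $\pi$ of at most $2m|\mathcal G|+1$ rank lotteries such that, for all groups $g$ and resources $t$,*
$$\mathbb E[\pi^t\mid G=g]=R\,\mathbb E[\pi_\circ^t\mid G=g].$$
*If the model is calibrated of order $k$, then also*
$$\mathbb E[\pi^t\tau^t\mid G=g]=R\,\mathbb E[\pi_\circ^t\hat\tau^t\mid G=g].$$
*The policy $\pi$ depends only on $k$, the right sides above, and the law of $(G,\hat\tau)$.*

Assumption 1 is not needed here. Taking $\pi_\circ$ optimal for the model and using Theorem 2, we conclude that the largest share guaranteed by calibration of order $k$ is exactly $R_k(m)$.

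### 5.1. Statistical Parity in Allocation

Theorem 4 multiplies every difference between group allocation rates by $R$. Hence $\pi$ inherits from $\pi_\circ$ the capacity constraints, parity in allocation at any tolerance, and minority priority in allocation. Its true gain is $R\hat V(\pi_\circ)$. These constraints therefore cost nothing in the guaranteed share, measured against the constrained predicted optimum.

### 5.2. Statistical Parity in Outcomes

Let $\gamma$ be the difference in mean outcomes between two groups under no treatment, and let $\hat\gamma$ be their predicted difference under $\pi_\circ$. A model calibrated of order $k$ predicts $\gamma$ correctly. By Theorem 4, the true difference under $\pi$ is exactly
$$(1-R)\gamma+R\hat\gamma .$$
The next result shows that the first term cannot be avoided, and that predicted parity under dual prices need not be real.

**Proposition 3.** *Let $k<m$ and $\varepsilon\in(0,\frac18]$.*

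1. *For any positive capacities, there is a two-group instance, calibrated of order $k$ and with $\gamma>0$, in which a feasible policy has predicted gap zero but every policy has true gap at least $(1-R-\varepsilon)\gamma$.*
2. *With the parameters of Theorem 3(2), there is a two-group instance, calibrated of order $k$ and with errors at most $\rho$, in which the dual-price policy gives both groups the same allocation rates and predicted outcomes. Its true outcome gap is at least $2(A-\varepsilon)\rho B$.*

## 6. Discussion

These results describe what calibration implies in the worst case. They do not show that the Los Angeles estimates are wrong. They also do not limit tests that use the policy's own assignments, such as decision calibration or held-out inverse propensity weighting, since those tests read all predictions at once. For an agency that wants to keep the deterministic dual-price policy, Theorem 3 is a reason to run such a test.

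Our positive results assume exact calibration. If (2) holds only up to $\eta$ for all $|f|\le1$, the proof of Lemma EC.4 bounds the bias of a rank lottery by
$$\eta\, m\sum_{i<k}\binom{m-1}{i}|\Delta^iq^\star(1)|,$$
where $\Delta$ is the forward difference. This bound can grow quickly with $k$.

A rank lottery gives identical individuals identical chances, but not necessarily identical resources. We do not determine the best share for deterministic policies, and we do not give an efficient algorithm for the prices in Theorem 1.

# Online Appendix

## EC.1. Proofs for Section 2

Throughout this section, $1\le k<m$. Proposition 1 rests on three lemmas.

**Lemma EC.1.**

1. *$A=\max\{h(1):h\in\mathcal P_k^\perp,\ \|h\|_\infty\le1\}$.*
2. *There is a nonzero $h\in\mathcal P_k^\perp$ with $e(j)-h(j)\le R$ for all $j\in[m]$.*

*Proof.* Part 1 is the dual formula for the $\ell_1$ distance to a subspace.

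Program (3) is feasible and bounded. Linear programming duality gives multipliers $y(j)\ge0$ such that $h=e+y-R\mathbf 1$ lies in $\mathcal P_k^\perp$. Then $e-h\le R$. If $h=0$, then $R=1$ and $q^\star=e$. This is impossible, since $e$ is nonzero and has $m-1\ge k$ zeros. ∎

**Lemma EC.2.** *Let $D\ge1$ be an integer with $1+Dk^2\le m$. Define*
$$h_D(1)=1,\qquad h_D(1+Di^2)=2(-1)^i\binom{2k}{k+i}\Big/\binom{2k}{k}\quad(1\le i\le k),$$
*and $h_D=0$ elsewhere. Then $h_D\in\mathcal P_k^\perp$ and $\|h_D\|_\infty\le2$.*

*Proof.* For $p\in\mathcal P_k$, the even polynomial $i\mapsto p(1+Di^2)$ has degree less than $2k$. Its difference of order $2k$ vanishes:
$$\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}p(1+Di^2)=0.$$
Pair $i$ with $-i$ and divide by $\binom{2k}{k}$, the largest of the binomial coefficients. ∎

**Lemma EC.3.** *For $1\le\ell<m$, let $K_\ell$ be the orthogonal projection of $e$ onto $\mathcal P_\ell$ in $\mathbb R^m$. Then $K_\ell(1)=\|K_\ell\|_2^2=1-\Lambda_\ell$, where*
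$$\Lambda_\ell=\prod_{i=1}^\ell\frac{m-i}{m+i-1}\qquad\text{and}\qquad4^{-\ell^2/(m-1)}\le\Lambda_\ell\le e^{-\ell^2/m}.$$

*Proof.* The discrete Chebyshev polynomials are orthogonal on $m$ equally spaced points. The one of degree $i$ has absolute value $(m-1)!/(m-1-i)!$ at an endpoint and squared norm $(m+i)!/((2i+1)(m-1-i)!)$ (Szegő 1975, §2.8). Its normalized version $p_i$ therefore satisfies
$$p_i(1)^2=\frac{(2i+1)\,((m-1)!)^2}{(m-1-i)!\,(m+i)!}=\Lambda_i-\Lambda_{i+1},$$
with $\Lambda_0=1$. Since $K_\ell=\sum_{i<\ell}p_i(1)p_i$, summing over $i<\ell$ gives the identity.

For the bounds, put $c=m-\frac12$ and $\psi(y)=\ln\frac{c+y}{c-y}$. Then
$$-\ln\Lambda_\ell=\sum_{i\le\ell}\psi(i-\tfrac12),\qquad \ell^2=\sum_{i\le\ell}2(i-\tfrac12).$$
The ratio $\psi(y)/(2y)$ is increasing on $(0,c)$ and is at least $1/c$. Hence $-\ell^{-2}\ln\Lambda_\ell$ is nondecreasing in $\ell$ and at least $1/m$. At $\ell=m-1$ it is at most $\ln4/(m-1)$, because $\Lambda_{m-1}=1/\binom{2m-2}{m-1}\ge4^{-(m-1)}$. ∎

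*Proof of Proposition 1.*

**Step 1: Lower bounds on $R$.** The polynomial $q(j)=\binom{m-j}{k-1}/\binom mk$ is feasible in (3) and has $q(1)=k/m$.

Let $\ell=\lceil k/2\rceil$. The polynomial $K_\ell^2/K_\ell(1)$ has degree at most $2\ell-2<k$, and it is feasible by Lemma EC.3. Hence $R\ge1-\Lambda_\ell\ge1-e^{-k^2/(4m)}$.

**Step 2: Bounds on $A$.** Using $p=0$, $p=q^\star$ and $p=q^\star/R$ in (4) gives
$$A\le1,\qquad A\le2(1-R),\qquad A\le(1-R)/R.\tag{6}$$
With Step 1, this proves the upper bound in part 2.

For the lower bound, $h=e-K_k$ lies in $\mathcal P_k^\perp$. It has $h(1)=\Lambda_k$ and $\|h\|_\infty\le\|h\|_2=\sqrt{\Lambda_k}$. Lemma EC.1 gives $A\ge\sqrt{\Lambda_k}\ge2^{-k^2/(m-1)}$.

**Step 3: The case $m>k^2$.** Let $D_0=\lfloor(m-1)/k^2\rfloor$, and let $n$ be the number of squarefree integers in $[D_0]$. Then $n\ge D_0/2$, because the sum of $p^{-2}$ over primes is less than $\frac12$.

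Average $h_D$ over these $n$ values of $D$. The integers $Di^2$ with $D$ squarefree and $i\ge1$ are distinct. The average $h\in\mathcal P_k^\perp$ therefore has $h(1)=1$ and $|h(j)|\le2/n$ for $j>1$.

If $m>2k^2$, then $n\ge2$, so $A=1$. In general, orthogonality of $h$ and $q^\star$ gives $R\le(2/n)(1-R)$. Since $(D_0+1)k^2\ge m$, we obtain
$$R\le\frac2{n+2}\le\frac4{D_0+4}\le\frac{4k^2}m.$$

**Step 4: The upper bound on $R$.** If $k^2\le m/8$, Step 3 gives $R\le\frac12$ and
$$-\ln(1-R)\le(2\ln2)R\le7k^2/m.$$
Otherwise, (6) gives $1-R\ge A/(1+A)\ge A/2$. Then
$$-\ln(1-R)\le\Big(1+\frac{k^2}{m-1}\Big)\ln2\le\frac{10k^2}m\ln2\le\frac{7k^2}m.$$

**Step 5: The limit.** For $q$ feasible in (3), set $f(x)=m\,q(1+(m-1)x)$. This polynomial is nonnegative on the uniform $m$-point grid of $[0,1]$ and has grid average $1$.

On polynomials of degree less than $k$, the grid average of $|f|$ converges to $\int_0^1|f|$ uniformly on bounded sets. By homogeneity, the polynomials $f$ stay bounded as $m\to\infty$. Each limit point is a probability density on $[0,1]$ of degree less than $k$. Conversely, any such density yields a feasible $q$ after restriction to the grid and normalization. Thus $mR_k(m)$ converges to the maximum of $f(0)$ over these densities.

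We use two classical quadrature rules on $[0,1]$, both with positive weights (Davis and Rabinowitz 1984).

- For $k=2\ell-1$, the $\ell$-node Radau rule is exact through degree $k-1$ and has weight $1/\ell^2$ at $0$.
- For $k=2\ell$, the $(\ell+1)$-node Lobatto rule is exact through degree $k-1$ and has weight $1/(\ell(\ell+1))$ at $0$.

In both cases $f(0)\le\lfloor(k+1)^2/4\rfloor$. Equality holds for the density with double zeros at the interior nodes and, in the Lobatto case, a simple zero at $1$. ∎

## EC.2. Proofs for Section 3

The following lemma also covers the general scores of Section 5.

**Lemma EC.4.** *Suppose the model is calibrated of order $k$ and each score $s^t$ is a function of $(G,\hat\tau^t)$. For every $p\in\mathcal P_k$, group $g$ and resource $t$,*
$$\mathbb E\big[\mathbb 1[G=g]\,\mathbb 1[s^t>0]\,p(r_t)\,(\hat\tau^t-\tau^t)\big]=0.$$

*Proof.* Newton's formula gives
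$$p(r_t)=\sum_{i<k}\Delta^ip(1)\binom{r_t-1}{i}=\sum_{i<k}\Delta^ip(1)\sum_{\substack{J\subseteq[m]\setminus\{t\}\\|J|=i}}\ \prod_{u\in J}\mathbb 1[u\text{ beats }t].$$
Each product, multiplied by $\mathbb 1[G=g]\mathbb 1[s^t>0]$, is a function of $(G,\hat\tau^{J\cup\{t\}})$. Since $|J\cup\{t\}|\le k$, equation (2) applies to every term. ∎

*Proof of Theorem 1.* Let $L^t(\mu)=\mathbb E[q^\star(r_t)\mathbb 1[\hat\tau^t>\mu^t]]$ be the load on resource $t$. At any fixed $\mu$, Assumption 1 makes the scores almost surely distinct and nonzero. Their ranks and signs are then locally constant in $\mu$. By dominated convergence, $L$ is continuous.

By Brouwer's theorem, some $\mu\in[0,1]^m$ equals the projection of $\mu+L(\mu)-b$ onto $[0,1]^m$. No coordinate equals $1$, since $\mu^t=1$ implies $L^t(\mu)=0<b^t$. Hence $L^t(\mu)\le b^t$, with equality whenever $\mu^t>0$. The lottery is therefore feasible, and
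$$\hat V(\pi)=\mathbb E\sum_tq^\star(r_t)\max\{0,s^t\}+\mu\cdot b\ \ge\ R\,\mathbb E\max\{0,\max_ts^t\}+\mu\cdot b.$$
Combining this with (1) gives the stated bound. Lemma EC.4 with $p=q^\star$ gives $V(\pi)=\hat V(\pi)$. ∎

## EC.3. Proofs for Section 4

Theorems 2 and 3 need two lemmas. The first follows an idea of Gravin et al. (2023).

**Lemma EC.5.** *For every $n\ge1$ and $\delta>0$, there is a finitely supported random sequence of positive integers $W_1<\dots<W_n$ such that any two subsequences of equal length, taken at fixed indices, have laws within $\delta$ of each other.*

*Proof.* Write $W^{-i}$ for the sequence with entry $i$ deleted. It suffices to make the laws of $W^{-1},\dots,W^{-n}$ arbitrarily close. Indeed, any two index sets of equal size are connected by at most $n^2$ moves, each of which replaces an index by an adjacent unused one. The two subsequences in a move between $i$ and $i+1$ are the same coordinate projection of $W^{-(i+1)}$ and $W^{-i}$.

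We use induction on $n$. The case $n=1$ is trivial. Suppose $N_1<\dots<N_n$ has all its deletion laws within $\delta'$ of each other. Let $\bar N$ be the largest possible value of $N_n$, and let $K\ge2$ be an integer. Given $N$, draw independently

- a starting point $W_1$, uniform on $[K^{\bar N+1}]$, and
- gaps $d_i$, uniform on $[K^{N_i}]$, for $i\in[n]$.

Set $W_{i+1}=W_i+d_i$. Let $\mathcal L_i$ be the law obtained by the same construction from $N^{-i}$, with the same range for the starting point. The laws $\mathcal L_i$ are within $\delta'$ of each other.

Shifting a uniform law on an integer interval by at most a fraction $1/K$ of its length changes the law by at most $2/K$. There are three cases.

- Deleting $W_{n+1}$ gives exactly $\mathcal L_n$.
- Deleting $W_{i+1}$ with $1\le i<n$ replaces two gaps by $d_i+d_{i+1}$. Since $d_i\le K^{N_{i+1}}/K$, the resulting law is within $2/K$ of $\mathcal L_i$.
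- Deleting $W_1$ shifts the starting point by $d_1\le K^{\bar N}$. The resulting law is within $2/K$ of $\mathcal L_1$.

All deletion laws of $W$ are therefore within $\delta'+4/K$ of each other. ∎

For a vector $z$ with distinct entries, let $r_t(z)$ be the rank of $z^t$, with rank $1$ for the largest entry.

**Lemma EC.6.** *Let $1\le k<m$, let $h\in\mathcal P_k^\perp$ be nonzero, and let $\theta>0$. There are a finitely supported exchangeable law $Q$ on vectors $Z$ of $m$ distinct positive integers, and functions $H_1,\dots,H_m$, such that for every $t$:*

1. *$|H_t|\le\|h\|_\infty$;*
2. *$\mathbb E_Q[H_t(Z)f(Z^S)]=0$ for all $f$, whenever $t\in S$ and $|S|\le k$;*
3. *$\mathbb E_Q|H_t(Z)-h(r_t(Z))|\le\theta$.*

*Proof.*

**Step 1: Decomposing $h$.** For $j\in[m-k]$, let $g_j(j+i)=(-1)^i\binom ki$ for $0\le i\le k$, and let $g_j=0$ elsewhere. These $m-k$ vectors are linearly independent and lie in $\mathcal P_k^\perp$, which has dimension $m-k$. Hence $h=\sum_jc_jg_j$ for some coefficients $c_j$.

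Take a sequence of length $m+k$ from Lemma EC.5 with accuracy $\delta$, and list it in decreasing order as $W_1>\dots>W_{m+k}$. Let $Q_0$ be the law of $(W_1,\dots,W_m)$ arranged in uniformly random order. Let $Q_{t,r}=m\,\mathbb 1[r_t=r]\,Q_0$ be its conditional law given $r_t=r$.

**Step 2: Exact cancellation.** Fix $t$ and $j\in[m-k]$. Give resource $t$ the value $W_{j+k}$. Independently of $W$, assign the other $m-1$ resources uniformly at random to the following $m-1$ roles.

- There are $j-1$ roles with the fixed values $W_1,\dots,W_{j-1}$.
- There are $m-k-j$ roles with the fixed values $W_{j+2k+1},\dots,W_{m+k}$.
- There are $k$ *switches*. Switch $i$ has value $W_{j+i-1}$ when on and $W_{j+k+i}$ when off.

For a setting $\omega\in\{0,1\}^k$ of the switches, let $Z(\omega)$ be the resulting vector, and let $|\omega|$ count the switches that are on. Define the signed measure
$$\sigma_{t,j}=\sum_\omega(-1)^{|\omega|}\operatorname{Law}(Z(\omega)).$$
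Suppose $t\in S$ and $|S|\le k$. For every assignment of roles, some switch lies outside $S$. Flipping it preserves $Z(\omega)^S$ and reverses the sign. Thus $\sigma_{t,j}$ integrates every function of $z^S$ to zero. The same holds for
$$\sigma_t=\frac1m\sum_jc_j\sigma_{t,j}.$$

**Step 3: Approximation.** For fixed $\omega$, the values in $Z(\omega)$ form a subsequence of $W$ at $m$ fixed indices. Resource $t$ has rank $j+|\omega|$, and the other resources are in uniformly random order. By Lemma EC.5, the law of $Z(\omega)$ is within $\delta$ of $Q_{t,j+|\omega|}$.

Consequently, $\sigma_{t,j}$ is within $2^k\delta$ of $\sum_rg_j(r)Q_{t,r}=m\,g_j(r_t)Q_0$. It follows that
$$\|\sigma_t-h(r_t)Q_0\|_1\le C\delta,\qquad C=\frac{2^k}m\sum_j|c_j|.\tag{7}$$

**Step 4: Bounded densities.** Define, pointwise,
$$Q'=\max\Big\{Q_0,\ \max_t|\sigma_t|/\|h\|_\infty\Big\}.$$
Relabeling resources permutes the measures $\sigma_t$, so $Q'$ is exchangeable. By (7), $\|Q'-Q_0\|_1\le mC\delta/\|h\|_\infty$.

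Let $Q$ be $Q'$ divided by its total mass, which is at least $1$. Set $H_t=\sigma_t/Q'$ on the support of $Q'$. Property 1 holds by definition, and property 2 follows from Step 2. Finally,
$$\mathbb E_Q|H_t-h(r_t)|\le\|\sigma_t-h(r_t)Q'\|_1\le(m+1)C\delta,$$
which is at most $\theta$ for small $\delta$. ∎

In the three constructions below there is a single group and $m^0=\hat m^0=\frac12$. It therefore suffices to verify (2) and to keep all effects in $[-\frac12,\frac12]$. The covariates consist of all the random variables mentioned. These include an independent indicator of being *eligible* and, where used, independent uniform variables $U_1,\dots,U_m$ on $(0,1)$.

*Proof of Theorem 2.* Take $h$ from Lemma EC.1(2), and let $\theta=\min\{\frac12,\varepsilon/(m+3)\}$. Take $Q$ and $H_t$ from Lemma EC.6, and let $\bar z$ be the largest integer occurring in the support of $Q$. Set
$$v(i)=\frac{\theta^{\bar z-i}}{4+2\|h\|_\infty},\qquad M(z)=\max_tv(z^t),\qquad\kappa=\mathbb E_Q[1/M].$$
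Draw $Z$ from the probability law $P(z)=Q(z)/(\kappa M(z))$. An individual is eligible with probability $\beta=\min_tb^t$. For eligible individuals, set
$$\hat\tau^t=v(Z^t)(1+\theta U_t),\qquad\tau^t=\hat\tau^t-M(Z)H_t(Z).$$
For the others, set $\tau^t=\hat\tau^t=(\theta\beta/\kappa)U_t$. All effects lie in $[-\frac12,\frac12]$, and the variables $U_t$ ensure Assumption 1.

For an eligible individual, $\hat\tau^S$ depends only on $Z^S$ and $U^S$. The left side of (2) equals
$$\frac\beta\kappa\,\mathbb E_Q\big[H_t(Z)\,\mathbb E_Uf(\hat\tau^S)\big],$$
which is zero by Lemma EC.6(2). The model is thus calibrated of order $k$.

It is feasible to serve every eligible individual with their top predicted resource. Hence $\hat z^\star\ge\beta\,\mathbb E_PM=\beta/\kappa$.

For eligible individuals, $\hat\tau^t/M\le e(r_t(Z))+2\theta$. By the choice of $h$,
$$\tau^t/M\le R+2\theta+|H_t(Z)-h(r_t(Z))|.$$
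Every policy therefore satisfies
$$V(\pi)\le\mathbb E\max\{0,\max_t\tau^t\}\le\frac\beta\kappa(R+2\theta+m\theta)+\frac{\theta\beta}\kappa\le(R+\varepsilon)\hat z^\star.\qquad∎$$

*Proof of Proposition 2.* Let $D=\lfloor(m-1)/k^2\rfloor\ge1$, so that $D\ge m/(2k^2)$. Let $h=h_D$ be as in Lemma EC.2.

An individual is eligible with probability $B$, and all effects are zero for the others. For an eligible individual, draw $w\in[m]$ with probability proportional to $|h(w)|/w$. Then draw a uniformly random set $F$ of $w$ resources, and set
$$\hat\tau^t=\tfrac14\mathbb 1[t\in F],\qquad\tau^t=\tfrac12\mathbb 1[t\in F]\,\mathbb 1[h(w)<0].$$
The error is $\hat\tau^t-\tau^t=\frac14\mathbb 1[t\in F]\operatorname{sign}h(w)$.

To check (2), it suffices to take $|S|=k$ and test the events $\{F\cap S=J\}$. If $t\notin J$, the error vanishes on this event. If $t\in J$, then in falling-factorial notation
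$$\mathbb P(F\cap S=J\mid w)=\frac{(w)_{|J|}\,(m-w)_{k-|J|}}{(m)_k}=w\,p(w)$$
for some $p\in\mathcal P_k$. The expected error on the event is then proportional to $\sum_wh(w)p(w)=0$.

Giving each eligible individual a uniformly random member of $F$ is feasible, so $\hat z^\star=B/4$. The normalizing constant of the law of $w$ is at least $h(1)=1$. Every policy therefore has
$$V\le\frac B2\,\mathbb P(h(w)<0)\le\frac B2\sum_{i\text{ odd}}\frac2{Di^2}\le\frac{5B}{4D}\le\frac{10k^2}m\hat z^\star.\qquad∎$$

*Proof of Theorem 3.*

**Part 1.** Let $p$ solve (4). By Lemma EC.4,
$$\hat V(\pi_\mu)-V(\pi_\mu)=\mathbb E\sum_t\mathbb 1[s^t>0]\,\big(e(r_t)-p(r_t)\big)(\hat\tau^t-\tau^t).$$
The ranks form a permutation of $[m]$, so the sum is at most $\rho A$ in absolute value. It vanishes unless some score is positive, and this event has probability $\sum_t\mathbb E\pi_\mu^t$.

**Part 2.** Take a maximizer $h$ in Lemma EC.1(1). It is nonzero because $A>0$. Apply Lemma EC.6 with $\theta=\varepsilon/m$, draw $Z\sim Q$, and define $\bar z$ as before.

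An individual is eligible with probability $B$. For eligible individuals, set
$$\hat\tau^t=a+\varepsilon\,(Z^t-1+U_t)/\bar z,\qquad\tau^t=\hat\tau^t-\rho H_t(Z).$$
For the others, set $\tau^t=\hat\tau^t=aU_t/2$. Assumption 1 holds, all effects lie in $[-\frac18,\frac38]$, and all errors are at most $\rho$. The true effects are nonnegative if $a\ge\rho$. Equation (2) follows from Lemma EC.6(2).

At the common price $a/2$, the price policy $\bar\pi$ serves exactly the eligible individuals. Each receives the resource with the largest $Z^t$. By exchangeability, every load equals $B/m$. Thus $\bar\pi$ is feasible and attains the right side of (1).

Let $\mu$ be any minimizer of that right side. Equality in weak duality forces $\bar\pi$ to choose an option with the largest price-adjusted prediction under $\mu$, almost surely. This option is almost surely unique by Assumption 1. Hence $\pi_\mu=\bar\pi$.

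The bounds on $\hat V(\bar\pi)$ are immediate. By Lemma EC.6(3),
$$\hat V(\bar\pi)-V(\bar\pi)=\rho B\,\mathbb E_Q\sum_te(r_t)H_t\ge\rho B\,(h(1)-m\theta)=(A-\varepsilon)\rho B.$$
Finally, $\mathbb E_QH_t=0$ for every $t$. Giving each eligible individual a uniformly random resource therefore gains at least $aB$, as stated after the theorem. ∎

## EC.4. Proofs for Section 5

*Proof of Theorem 4.* Let $d=2m|\mathcal G|$. Collect the numbers $\mathbb E[\mathbb 1[G=g]\pi^t]$ and $\mathbb E[\mathbb 1[G=g]\pi^t\hat\tau^t]$ in a vector $\Phi(\pi)\in\mathbb R^d$. Then $\Phi(\pi)=\mathbb E\sum_t\pi^t\phi_t$, where each $\phi_t$ is a bounded vector-valued function of $(G,\hat\tau^t)$.

For an orthogonal $d\times d$ matrix $O$, let $\pi_O$ be the rank lottery with scores $s^t=O\phi_t$. Write $\succeq$ for the lexicographic order. Pointwise,
$$\sum_t\pi_O^ts^t\ \succeq\ R\max\{0,s^1,\dots,s^m\}\ \succeq\ R\sum_t\pi_\circ^ts^t,$$
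where the maximum is lexicographic.

A bounded, lexicographically nonnegative random vector has a lexicographically nonnegative mean. Indeed, its first coordinate that is not almost surely zero must be almost surely nonnegative. Hence
$$O\Phi(\pi_O)\succeq Oy\quad\text{for every }O,\qquad\text{where }y=R\,\Phi(\pi_\circ).\tag{8}$$

Let $\mathcal C$ be the convex hull of the vectors $\Phi(\pi_O)$, and suppose $y\notin\mathcal C$. By finite-dimensional separation, some unit vector $u_1$ satisfies $u_1\cdot(z-y)\le0$ for all $z\in\mathcal C$. Repeat this argument inside the hyperplane $\{z:u_1\cdot(z-y)=0\}$, using its intersection with $\mathcal C$. If that intersection is empty, choose any remaining orthogonal direction.

After $d$ steps we have an orthonormal basis $u_1,\dots,u_d$. The matrix $O$ with these rows satisfies $Oz\prec Oy$ for every $z\in\mathcal C$. This contradicts (8), so $y\in\mathcal C$.

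By Carathéodory's theorem, $y=\Phi(\pi)$ for a convex combination $\pi$ of at most $d+1$ rank lotteries. The construction uses only $q^\star$, $y$ and the law of $(G,\hat\tau)$. Under calibration of order $k$, Lemma EC.4 lets us replace $\hat\tau^t$ by $\tau^t$ in $\Phi(\pi)$. ∎

*Proof of Proposition 3.* In both parts the two groups have equal size.

**Part 1.** Give group 1 the instance of Theorem 2, and let $\gamma\in(0,\frac12]$ be its predicted optimal gain. In group 2, let all true and predicted outcomes equal $\frac12+\gamma$. The combined model is calibrated of order $k$.

Apply the predicted optimal policy to group 1 and leave group 2 untreated. This is feasible and has predicted gap zero. By Theorem 2, no policy raises the true mean outcome of group 1 by more than $(R+\varepsilon)\gamma$. No policy changes the mean outcome of group 2.

**Part 2.** Give group 1 the instance of Theorem 3(2). Give group 2 the same instance with every $H_t$ replaced by $-H_t$. Both groups satisfy (2) and have the same law of predictions.

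The dual-price policy is therefore $\bar\pi$ in both groups, with equal allocation rates and equal predicted outcomes. The two biases have opposite signs. The true outcome of group 2 exceeds that of group 1 by at least $2(A-\varepsilon)\rho B$. ∎
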